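# The Memory Cost of Second-Order Wireless Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point that serves $N$ clients over ON-OFF channels needs no memory to attain a feasible throughput vector. The variance-weighted-deficit policy of Guo et al. also attains optimal temporal variances, but it keeps unbounded real counters. This paper asks how many memory states are needed to come within $\epsilon$ of a Pareto-optimal second-order target. We consider fixed $N\ge2$, Markov channels with positive transition probabilities, and targets with interior means and positive variances. For almost every such target, the answer is $\epsilon^{-\gamma}$ up to logarithmic factors, where $1/\gamma=2/k+2/(N-1)$. Here $k=3$ if the means must be met exactly, $k=2$ if errors in the means are charged quadratically, and $k=1$ if the means are exact and the scheduler has a free clock. For exact means without a clock, we also prove a gap that covers every such target: either polylogarithmically many states suffice, or more than $\epsilon^{-1/4}$ states are needed for arbitrarily small $\epsilon$.

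## I. Introduction

First-order and second-order network optimization lead to very different schedulers. When only throughputs matter, the access point (AP) can draw a random priority order in each slot and remember nothing. Guo, Nakhleh, Hou, Kompella and Kam [1] proposed to optimize temporal variances as well, in order to capture metrics such as age-of-information. They characterized the resulting capacity region for interior means and attained it with the variance-weighted-deficit (VWD) policy. VWD remembers $N-1$ real numbers exactly and forever. How much of this memory is necessary?

The analysis of VWD suggests that the answer involves arithmetic. The recurrence proof in [1] treats the deficit vectors in a bounded region as a finite set, and the journal version [2, Lemma 3] adds the assumption that the target is rational. We show that rationality changes the memory requirement of every scheduler, and we determine that requirement for almost every interior Pareto-optimal target.

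A natural implementation stores each deficit to precision $\sqrt\epsilon$, which takes about $\frac{N-1}{2}\log_2(1/\epsilon)$ bits. For fixed $N$ and channels with positive transition probabilities, we prove that the optimum at almost every target is
$$
\Big(\frac{3(N-1)}{2(N+2)}+o(1)\Big)\log_2\frac1\epsilon\quad\text{bits}.
$$
The coefficient is below $3/2$ for every $N$. It becomes $\frac{N-1}{N+1}$ when errors in the means are charged quadratically, as they are near a smooth utility maximum. It becomes $\frac{N-1}{2N}$ when the AP can read the slot number for free.

The saving arises because the fractional parts of all deficits are determined by two integers, the numbers of elapsed slots and of busy slots. Our outer bound shows that a good scheduler must keep track of these integers over a long window. Our policy tracks them over such a window and then rounds without bias.

Section II gives the model, and Section III states the results. Section IV proves the outer bound, and Section V presents the policy. Section VI shows that the two match. Section VII discusses earlier work, and Section VIII concludes.

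## II. System Model for Finite-Memory Scheduling

One AP serves $N\ge2$ clients, and $d:=N-1$. The vector $X(t)\in\{0,1\}^N$ indicates which channels are ON in slot $t$. Throughout, $X(t)$ is a stationary Markov chain whose transition probabilities are all at least some $p>0$. This covers independent Gilbert-Elliott channels with parameters in $(0,1)$, and it allows correlation between clients.

A slot is *busy* if some channel is ON. Let $I(t)$ indicate this event, and let $B(T):=\sum_{t=1}^TI(t)$. As in [1], the AP serves exactly one ON client in each busy slot. The delivery vector $Z(t)$ is the unit vector $e_i$ if client $i$ is served, and $0$ in an idle slot.

Let $m_S$ be the probability that some client in $S$ is ON. Put $m:=m_{\{1,\dots,N\}}$ and $v^2:=\lim_T\operatorname{Var}(B(T))/T$.

**Lemma 1.** There is a constant $C$ such that, conditioned on any value of $X(0)$, for all $T\ge1$,
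$$
E\max_{t\le T}(B(t)-mt)^2\le CT,\qquad \max_bP(B(T)=b)\le C/\sqrt T .
$$
In particular, $v>0$.

*Proof.* By the Poisson equation, $B(t)-mt$ is a martingale with bounded increments plus a bounded term. Doob's inequality gives the first bound. Given the channel states at even times, the $I(t)$ at odd times are independent Bernoulli variables with parameters in $[p^2,1-p^2]$. The Berry-Esseen theorem gives the second bound, and Chebyshev's inequality then gives $v>0$. ∎

**Definition 1.** An *$M$-state scheduler* has a memory $Q(t)$ with $M$ possible values. In slot $t$, it draws a feasible $Z(t)$ and the new memory $Q(t)$ from a distribution that depends only on $(X(t),Q(t-1))$. A *clocked* scheduler may let this distribution depend on $t$ as well.

As is usual in finite-memory theory [5], the transition table and fresh random numbers are free. We consider schedulers for which $T^{-1}\sum_{t\le T}Z(t)$ converges almost surely to a constant vector $\hat\mu$. Their temporal variances are
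$$
\hat\sigma_i^2:=\limsup_{T\to\infty}\frac1T\,E\Big(\sum_{t\le T}Z_i(t)-T\hat\mu_i\Big)^2 .
$$
Since $\sum_iZ_i(t)=I(t)$, we always have $\sum_i\hat\mu_i=m$ and $\sum_i\hat\sigma_i\ge v$.

**Definition 2.** A *target* is a pair $(\mu,\sigma)$ such that
$$
\sum_{i\in S}\mu_i<m_S\ \ \text{for all nonempty proper }S,\qquad \sum_i\mu_i=m,\qquad \sum_i\sigma_i=v,\qquad \sigma_i>0 .
$$

By [1], these are the Pareto-optimal points of the second-order capacity region that have interior means and positive variances. They form an open subset of a $2d$-dimensional affine space, which we equip with Lebesgue measure.

We measure closeness to a target in two ways:
$$
\hat\mu=\mu\quad\text{and}\quad\hat\sigma_i^2\le\sigma_i^2+\epsilon\ \text{ for all }i, \tag{1}
$$
$$
|\hat\mu-\mu|^2+|\hat\sigma-\sigma|^2+\Big(\sum_i\hat\sigma_i-v\Big)\le\epsilon. \tag{2}
$$
Condition (1) is achievability in the sense of [1]. Condition (2) models utility maximization. Suppose that a twice continuously differentiable utility has negative derivatives in the $\hat\sigma_i$, and that its restriction to the targets has a nondegenerate maximum at $(\mu,\sigma)$. By Taylor's theorem, the utility loss near that point is within constant factors of the left side of (2).

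**Definition 3.** For a given target:

- $M_3(\epsilon)$ is the least number of states of an unclocked scheduler satisfying (1).
- $M_2(\epsilon)$ is the least number of states of an unclocked scheduler satisfying (2).
- $M_1(\epsilon)$ is the least number of states of a clocked scheduler satisfying (1).

Positive constants $c,C$ may change from line to line. They depend only on the channel, including $N$, and on a compact set containing the target.

## III. The Memory Requirement of Second-Order Targets

### A. Main Results

**Theorem 1.** In the model of Section II, let $k\in\{1,2,3\}$ and
$$
\gamma_k:=\frac{kd}{2(k+d)} .
$$

(a) Fix a compact set of targets. For all sufficiently small $\epsilon$ and all $1\le\alpha\le\log(1/\epsilon)$,
$$
\frac c\alpha\le\frac{M_k(\epsilon)}{\epsilon^{-\gamma_k}\log^d(1/\epsilon)}\le C\alpha
$$
holds on this set, except on a subset of measure at most $C\alpha^{-4/3}$.

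(b) For almost every target and all sufficiently small $\epsilon$,
$$
c\,\epsilon^{-\gamma_k}\log^{d-1}(1/\epsilon)\le M_k(\epsilon)\le C\,\epsilon^{-\gamma_k}\log^{d+1}(1/\epsilon).
$$

Define $\theta:=\sigma/v$ and $a:=\mu-m\theta$. We call a target *rational* if all entries of $a$ and $\theta$ are rational.

**Theorem 2.** In the model of Section II, the following hold for every target as $\epsilon\to0$.

(a) $c\log^d(1/\epsilon)\le M_3(\epsilon)\le C\epsilon^{-\min(d,3)/2}\log^d(1/\epsilon)$.

(b) If the target is rational, then $M_3(\epsilon)=\Theta(\log^d(1/\epsilon))$, with constants that depend on the target.

(c) Otherwise, $\limsup_{\epsilon\to0}M_3(\epsilon)\,\epsilon^{1/4}/\log^d(1/\epsilon)>0$.

The table compares the exponents in Theorem 1 with that of storing each deficit to precision $\sqrt\epsilon$.

| $N$ | separate deficits | $\gamma_3$ | $\gamma_2$ | $\gamma_1$ |
|---|---|---|---|---|
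| 2 | 1/2 | 3/8 | 1/3 | 1/4 |
| 5 | 2 | 6/7 | 2/3 | 2/5 |
| 20 | 19/2 | 57/44 | 19/21 | 19/40 |

### B. Deficits as Lattice Points

Let $V:=\{x\in\mathbb R^N:\sum_ix_i=0\}$ and $\Lambda:=V\cap\mathbb Z^N$. For $w=(t,z)\in\mathbb R\times\mathbb R^N$, we always write $b:=\sum_iz_i$, and we define
$$
y(w):=\mu t+\theta(b-mt)-z=at+\theta b-z\ \in V. \tag{3}
$$
The triple $(t,\,b-mt,\,y(w))$ is a linear coordinate system on $\mathbb R^{N+1}$. For integer $w$, the class of $y(w)$ modulo $\Lambda$ depends only on $(t,b)$.

The *relative deficit* is $Y(T):=y\big(T,\sum_{t\le T}Z(t)\big)$. In this notation, VWD serves the ON client with the largest $Y_i/\theta_i$.

Define the symmetric convex body
$$
\mathcal B(L,r):=\{w:\ |t|\le L,\ |b-mt|\le\sqrt L,\ |y(w)|\le r\}.
$$
Let $n(L,r)$ count its integer points, and let $n_0(L,r)$ count those with $t=0$.

**Lemma 2.** For fixed $C$, any translate of $C\mathcal B(L,r)$ contains $O(n(L,r))$ integer points, and $O(n_0(L,r))$ integer points with a prescribed value of $t$.

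*Proof.* It is covered by a bounded number of translates of $\frac12\mathcal B(L,r)$. Two integer points in one of these differ by an integer point of $\mathcal B(L,r)$. ∎

## IV. An Outer Bound for Finite-Memory Schedulers

**Theorem 3.** Let $\theta$ have positive entries that sum to one. Suppose that an $M$-state scheduler satisfies $\sum_i\hat\sigma_i^2/\theta_i\le v^2+\epsilon$. Define $y$ by (3) with $\hat\mu$ in place of $\mu$. Then, for every integer $L\ge2$,
$$
M\ge c\,\frac{L^{3/2}\log^dL}{n(L,\sqrt{\epsilon L})}\ \ \text{(unclocked)},\qquad
M\ge c\,\frac{L^{1/2}\log^dL}{n_0(L,\sqrt{\epsilon L})}\ \ \text{(clocked)} .
$$

We first note that the theorem applies under either (1) or (2). For $\theta=\sigma/v$,
$$
\sum_i\frac{\hat\sigma_i^2}{\theta_i}-v^2=\sum_i\frac{\hat\sigma_i^2-\sigma_i^2}{\theta_i}
=\sum_i\frac{(\hat\sigma_i-\sigma_i)^2}{\theta_i}+2v\Big(\sum_i\hat\sigma_i-v\Big).
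$$
Either condition bounds this by $C\epsilon$. By Lemma 2, the factor $C$ affects only the constant in the conclusion.

*Proof.* Put
$$
K:=\Big\lfloor\frac{\log L}{d\log(2/p)}\Big\rfloor,\qquad J:=dK .
$$
Then $K+1\ge c\log L$ and $Jp^{-J}\le(2/p)^J\le L$.

*Step 1: the relative deficit grows slowly.* Since $\sum_iY_i(T)=0$,
$$
\sum_i\frac1{\theta_i}\Big(T\hat\mu_i-\sum_{t\le T}Z_i(t)\Big)^2=\sum_i\frac{Y_i(T)^2}{\theta_i}+(B(T)-mT)^2 .
$$
As $\theta_i\le1$, it follows that $\limsup_TE|Y(T)|^2/T\le\epsilon$.

*Step 2: the state encodes the relative deficit.* Let $W(t):=(X(t),Q(t))$. We find functions $h_t$ with values in $V$ such that $Y(t)-h_t(W(t))$ is a martingale. We also find a time $\tau\in[L/2,L]$, independent of the process, such that the martingale increments $\xi(t)$ satisfy
$$
E\Big|\sum_{t\le\tau}\xi(t)\Big|^2+p^{-J}E\Big|\sum_{\tau<t\le\tau+J}\xi(t)\Big|^2\le8\epsilon L. \tag{4}
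$$
To do so, we may change the initial law or the origin of time.

In the unclocked case, $W$ is a finite homogeneous chain, which we restrict to its reachable states. Since $Y(T)/T\to0$ almost surely, the drift of $Y$ has mean zero under every stationary law. The Poisson equation therefore has a solution $h_t=h$ that does not depend on $t$.

The limit of $E|Y(T)|^2/T$ is then a weighted average, over the recurrent classes, of the stationary values of $E|\xi|^2$. Start the chain in a stationary law for which this value is at most $\epsilon$. Let $\tau$ be uniform on the integers in $[L/2,L]$. Orthogonality of the increments gives (4).

In the clocked case, let $\tau=L$. Choose an even $T\ge2(L+J)$ with $E|Y(T)|^2\le2\epsilon T$, and set
$$
h_t(W(t)):=-E[Y(T)-Y(t)\mid W(t)].
$$
By the Markov property, $Y(t)-h_t(W(t))$ is the Doob martingale of $Y(T)$. Hence $\sum_{t\le T}E|\xi(t)|^2\le2\epsilon T$.

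Move the origin of time to $s\in\{0,\dots,T/2-1\}$, counting slots and deliveries from there. The average over $s$ of the left side of (4) is at most $4\epsilon L+4\epsilon Jp^{-J}$. Some $s$ therefore satisfies (4).

*Step 3: an experiment with many outcomes.* Draw $(f_1,\dots,f_d)$ uniformly from $\{0,\dots,K\}^d$, independently of everything else, and put $f_N:=J-\sum_{i\le d}f_i$. Run the system for $\tau$ slots. Then feed the scheduler $J$ artificial slots: $f_1$ slots in which only client 1 is ON, then $f_2$ slots in which only client 2 is ON, and so on. The deliveries in these slots must sum to $f$. Record the integer vector
$$
w:=\Big(\tau+J,\ \sum_{t\le\tau}Z(t)+f\Big).
$$

Conditioned on any value of $W(0)$, summing over $f$ gives
$$
P\big(w=(t+J,z)\big)\le(K+1)^{-d}\,P(\tau=t)\,P\Big(B(t)=\sum_iz_i-J\Big). \tag{5}
$$
By Lemma 1, this is at most $CL^{-3/2}\log^{-d}L$ in the unclocked case, and at most $CL^{-1/2}\log^{-d}L$ in the clocked case.

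*Step 4: counting.* The true channel follows any prescribed sequence of $J$ states with conditional probability at least $p^J$. The trajectory of the experiment therefore has density at most $p^{-J}$ with respect to the true trajectory, and their laws agree up to time $\tau$. By (4), the experiment satisfies
$$
E\big|y(w)-h_{\tau+J}(W(\tau+J))+h_0(W(0))\big|^2\le16\epsilon L .
$$
With probability at least $1/2$, this error is at most $8\sqrt{\epsilon L}$ and also $|B(\tau)-m\tau|\le C\sqrt L$. Fix a value of $W(0)$ for which the conditional probability of this event is at least $1/2$.

In both cases, $h_{\tau+J}$ is one fixed function, and it takes at most $2^NM$ values. On the event above, $w$ therefore lies in one of at most $2^NM$ translates of $C\mathcal B(L,\sqrt{\epsilon L})$. By Lemma 2, it has at most $CMn(L,\sqrt{\epsilon L})$ possible values. In the clocked case its first coordinate is fixed, so $n$ can be replaced by $n_0$.

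These values carry total probability at least $1/2$, and each obeys (5). The theorem follows. ∎

## V. A Scheduling Policy with an Inner Bound

The policy is built from two ingredients.

- A deterministic *credit sequence* $A(t)\in V$ with $A(0)=0$ and $|A(t)-at|\le2N$.
- Sets $0\in H\subseteq H'\subset V$ that are unions of cosets of $\Lambda$, where $H'$ consists of $q<\infty$ cosets.

Let $\rho$ be the covering radius of $H$ in $V$. Since $\Lambda\subseteq H$, we have $\rho\le N$.

Put $U(t):=A(t)+(\theta-e_N)B(t)$. We call a positive integer $T_0$ a *holding time* if, for every $x\in H$, every $s$ and every value of $X(s)$,
$$
P\big(x+U(t)-U(s)\in H'\ \text{ for all }s\le t<s+T_0\ \big|\ X(s)\big)\ge\tfrac12. \tag{6}
$$

**Theorem 4.** Let $T_0$ be a holding time. For all sufficiently small $\epsilon$, there is a scheduler with at most $Cq\log^d(1/\epsilon)$ states such that
$$
\hat\mu=\mu,\qquad \hat\sigma_i^2\le\sigma_i^2+8\rho^2/T_0+\epsilon\quad\text{for all }i .
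$$
It is unclocked if $A(t)=at$, and clocked otherwise. Neither $C$ nor the threshold on $\epsilon$ depends on $A$, $H$, $H'$ or $T_0$.

The construction uses two facts.

First, every $x\in V$ is the mean of a random point of $H$ within distance $2\rho$ of $x$. Otherwise, some unit vector $u\in V$ would have $\langle u,x'-x\rangle<0$ for all of the finitely many such points $x'$. A point of $H$ within $\rho$ of $x+\rho u$ contradicts this.

Second, every $\nu$ that satisfies the constraints on $\mu$ in Definition 2 is the mean delivery vector of a memoryless rule. Indeed, $m_S$ is submodular, so the vertices of the closed constraint polytope are the mean vectors of the strict priority rules [12].

Set $\eta:=\epsilon^4$, $\beta:=\epsilon^3$ and $R:=C_0\log(1/\epsilon)$, where $C_0$ is chosen below. The memory is a vector $D(t)\in H'$ with $|D(t)|\le R$, so there are at most $CqR^d$ states. Start from $D(0)=0$. In slot $t$, the *rounded VWD* policy acts as follows.

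1. **Nominate.** Let $\tilde Z(t)$ select an ON client with the largest $D_i(t-1)$, with ties broken by index. In an idle slot, $\tilde Z(t)=0$.
2. **Credit.** Set $D'(t):=D(t-1)+A(t)-A(t-1)+\theta I(t)-\tilde Z(t)$.
3. **Round.** If $D'(t)\in H'$, set $D''(t):=D'(t)$. Otherwise, draw $D''(t)\in H$ within $2\rho$ of $D'(t)$ and with mean $D'(t)$.
4. **Reset.** Toss a coin with success probability $\eta$. If it succeeds, or if $|D''(t)|>R$, set $D(t):=0$. Otherwise, set $D(t):=D''(t)$.
5. **Transmit.** With probability $1-\beta$, set $Z(t):=\tilde Z(t)$. Otherwise, use a memoryless rule with mean $\nu(t)$.

The vector $\nu(t)$ will be chosen to cancel the bias caused by resets. Step 5 does not affect the memory.

We first show that large deficits are rare. The proof combines the priority comparison of [1, Lemma 2] with the exponential drift method of [13].

**Lemma 3.** There are $\lambda,C>0$, independent of $\eta,R,A,H,H'$, such that $Ee^{\lambda|D(t)|}\le C$ for all $t$.

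*Proof.* Steps 2 and 3 move the memory by at most a constant $C_1$ per slot. Let $\delta>0$ be the minimum of $m_S-\sum_{i\in S}\mu_i$ over nonempty proper $S$.

Condition on the history $\mathcal F_t$, with $D(t)=x\ne0$. Let $G$ be the displacement over the next $K$ slots if Step 4 is omitted. Put $u:=x/|x|$, and order the clients so that $u_1\ge\dots\ge u_N$. Let $g(X)$ be the largest $u_i$ among ON clients, or $0$ if there are none. Summation by parts gives, in steady state,
$$
Eg(X)-\langle u,\mu\rangle=\sum_{j<N}(u_j-u_{j+1})\Big(m_{\{1,\dots,j\}}-\sum_{i\le j}\mu_i\Big)\ge\frac{\delta}{\sqrt N}.
$$
In each of the $K$ slots, $\langle u,\tilde Z\rangle\ge g(X)-2C_1K/|x|$. Rounding is unbiased and the channel mixes geometrically, so
$$
E[\langle u,G\rangle\mid\mathcal F_t]\le-K\delta/\sqrt N+C+2C_1K^2/|x| .
$$
We also have $|x+G|\le|x|+\langle u,G\rangle+|G|^2/(2|x|)$. Hence we can fix $K$, and then $x_0\ge2C_1K$, so that $|x+G|-|x|$ has conditional mean at most $-1$ whenever $|x|\ge x_0$.

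Now restore Step 4. If $|x|\ge x_0$ and a reset occurs in these slots, then $|D(t+K)|\le C_1K\le|x+G|$. If none occurs, then $D(t+K)=x+G$. Since $|G|\le C_1K$, a small enough $\lambda$ gives, for every value of $D(t)$,
$$
E\big[e^{\lambda|D(t+K)|}\mid\mathcal F_t\big]\le(1-\lambda/2)\,e^{\lambda|D(t)|}+C .
$$
Iterating this inequality proves the lemma. ∎

*Proof of Theorem 4.* By Lemma 3, we can choose $C_0$ so that $P(|D''(t)|>R)\le\eta^2$ for all $t$. Write $\zeta:=D''-D'$ and $\kappa:=D''-D$. Then
$$
\sum_{t\le T}\tilde Z(t)=A(T)+\theta B(T)+\sum_{t\le T}\zeta(t)-\sum_{t\le T}\kappa(t)-D(T). \tag{7}
$$
For a real process $f$, define the seminorm $\|f\|$ by $\|f\|^2:=\limsup_T\operatorname{Var}(\sum_{t\le T}f(t))/T$.

*Rounding.* Call a rounding in slot $s$ *good* if the event in (6) holds with $x=D''(s)$. Each rounding is good with conditional probability at least $1/2$.

Step 2 changes the memory by $U(t)-U(t-1)$ modulo $\Lambda$, whichever client is nominated. So if consecutive good roundings occur in slots $s<s'$, then either $s'-s\ge T_0$ or there is a reset in $[s,s')$. A slot has a reset with probability at most $2\eta$. The expected number of roundings by time $T$ is therefore at most $2(1+T/T_0+2\eta T)$.

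The $\zeta(t)$ are martingale differences even when we condition on the entire channel sequence. They are thus uncorrelated with each other and with $B(T)$. Since $\theta_iv=\sigma_i$ and $|\zeta|\le2\rho$,
$$
\|\theta_iI+\zeta_i\|^2\le\sigma_i^2+8\rho^2/T_0+C\eta. \tag{8}
$$

*Resets.* Let $\chi(t)$ indicate success of the coin in Step 4. Then
$$
\kappa=D''\mathbf 1_{\{|D''|>R\}}+\eta D''\mathbf 1_{\{|D''|\le R\}}+(\chi-\eta)D''\mathbf 1_{\{|D''|\le R\}} .
$$
The last term is a martingale difference with second moment at most $\eta R^2$.

Let $f$ be a coordinate of either of the other terms. In every slot, the Markov chain $(X,D)$ moves to $(0,0)$ with probability at least $p\eta$. Coupling gives, for $s<t$,
$$
|\operatorname{Cov}(f(s),f(t))|\le2\sup|f|\cdot E|f(s)|\cdot(1-p\eta)^{t-s-1}.
$$
For both terms, $\sup|f|\cdot E|f(s)|\le CR^2\eta^2$. Summing the covariances yields
$$
\|\kappa_i\|\le CR\sqrt\eta. \tag{9}
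$$

*Exact means.* In the clocked case, put $\bar\kappa(t):=E\kappa(t)$. In the unclocked case, the same coupling shows that $E\kappa(t)$ converges geometrically, and we let $\bar\kappa(t)$ be its constant limit. Set
$$
\nu(t):=\mu+\frac{1-\beta}{\beta}\,\bar\kappa(t).
$$
We have $\bar\kappa(t)\in V$ and $|\nu(t)-\mu|\le CR\eta/\beta=CR\epsilon$. Hence $\nu(t)$ is feasible for small $\epsilon$. By (7), $E\sum_{t\le T}Z(t)-T\mu$ stays bounded as $T\to\infty$.

*Variances.* Let $g_t(X(t))$ be the conditional mean of the memoryless rule. The terms $Z(t)-(1-\beta)\tilde Z(t)-\beta g_t(X(t))$ are martingale differences, and each coordinate has variance at most $\beta$. Each coordinate of $g_t(X(t))$ has seminorm at most $C$, because the channel mixes geometrically. With (7)–(9), this gives
$$
\|Z_i\|\le\big(\sigma_i^2+8\rho^2/T_0+C\eta\big)^{1/2}+CR\sqrt\eta+C\sqrt\beta .
$$
The last two terms are $O(\epsilon^{3/2})$, so the variance bound holds for small $\epsilon$.

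Finally, $E|\sum_{t\le T}Z(t)-T\mu|^2=O(T)$. Chebyshev's inequality and the Borel-Cantelli lemma give almost sure convergence of the empirical means to $\mu$ along the squares $T=j^2$. Bounded increments extend the convergence to all $T$. ∎

## VI. Tightness of the Bounds

### A. Typical Targets

For a finite nonempty $\mathcal P\subset\mathbb Z^2$, define
$$
H(\mathcal P):=\{y(w):\ w\in\mathbb Z^{N+1},\ (t,b)\in\mathcal P\}.
$$
This set is a union of at most $|\mathcal P|$ cosets of $\Lambda$. The next lemma uses standard arguments from metric Diophantine approximation [14].

**Lemma 4.** Fix a compact set of targets, and let $0<r<1/2$.

(i) Outside a subset of measure at most $C|\mathcal P|r^d$, no nonzero integer $w$ with $(t,b)\in\mathcal P$ has $|y(w)|\le r$.

(ii) Outside a subset of measure at most $C/(|\mathcal P|r^d)$, the covering radius of $H(\mathcal P+\mathcal P)$ is at most $2r$.

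*Proof.* The pair $(a,\theta-e_N)\in V^2$ is an affine parametrization of the targets. Both properties depend only on its class modulo $\Lambda^2$, and a compact set meets finitely many fundamental domains. We may therefore take the pair to be uniform on $(V/\Lambda)^2$.

For $(t,b)\ne0$, the class of $y(w)$ is that of $at+(\theta-e_N)b$, which is uniform on the torus $V/\Lambda$. For $(t,b)=0$ and $w\ne0$, we have $|y(w)|\ge\sqrt2$. A union bound proves (i).

For (ii), let $x$ be an independent uniform point of the torus. The points $at+(\theta-e_N)b-x$, for $(t,b)\in\mathcal P$, are uniform and pairwise independent. By Chebyshev's inequality, the expected fraction of the torus farther than $r$ from $H(\mathcal P)$ is at most $C/(|\mathcal P|r^d)$.

By Markov's inequality, this fraction is below $1/2$ outside a set of the stated measure. In that case, the set $F$ of points within $r$ of $H(\mathcal P)$ meets $x-F$ for every $x$. Hence $F+F$ is the whole torus, which proves (ii). ∎

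*Proof of Theorem 1.* Define the following sets of integer pairs $(t,b)$:
$$
\mathcal P_1(\ell):=\{t=0,\ |b|\le\ell\},\quad
\mathcal P_2(\ell):=\{|t|\le\ell,\ |b|\le\ell\},\quad
\mathcal P_3(\ell):=\{|t|\le\ell^2,\ |b-mt|\le\ell\}.
$$
For $\ell\ge1$, we have $|\mathcal P_k(\ell)|=\Theta(\ell^k)$ and $\mathcal P_k(\ell)+\mathcal P_k(\ell)\subseteq\mathcal P_k(2\ell)$. Put
$$
\ell_\pm:=\big\lceil\alpha^{\pm1/k}\,\epsilon^{-d/(2(d+k))}\big\rceil .
$$
Then $\ell_\pm^k=\Theta(\alpha^{\pm1}\epsilon^{-\gamma_k})$, $\log\ell_-\ge c\log(1/\epsilon)$, and $\sqrt\epsilon\,\ell_+\to0$.

By Lemma 4, the following hold outside a set of measure at most $C\alpha^{-(d+k)/k}\le C\alpha^{-4/3}$.

- **Separation.** No nonzero integer $w$ with $(t,b)\in\mathcal P_k(2\ell_-)$ has $|y(w)|\le\sqrt\epsilon\,\ell_-$.
- **Covering.** The covering radius of $H(\mathcal P_k(2\ell_+))$ is at most $2\sqrt\epsilon\,\ell_+$.

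We show that these properties imply, respectively,
$$
M_k(\epsilon)\ge c\,\ell_-^k\log^d(1/\epsilon),\qquad M_k(C\epsilon)\le C\ell_+^k\log^d(1/\epsilon). \tag{10}
$$

*Lower bounds for $k=3$ and $k=1$.* Take $L=\ell_-^2$. Separation gives $n(L,\sqrt{\epsilon L})=1$ when $k=3$, and $n_0(L,\sqrt{\epsilon L})=1$ when $k=1$. Apply Theorem 3.

*Lower bound for $k=2$.* Consider a scheduler satisfying (2). Let $\hat y$ be (3) with $\hat\mu$ in place of $\mu$, and let $\hat{\mathcal B}_L$ be the corresponding body $\mathcal B(L,\sqrt{\epsilon L})$. Measure lengths and areas in the Euclidean norm
$$
\big(t^2+(b-mt)^2+|\hat y(w)|^2/\epsilon\big)^{1/2}.
$$
Since $|\hat y(w)-y(w)|\le\sqrt\epsilon\,|t|$, separation implies that every nonzero integer vector is longer than $\ell_-/2$. By Minkowski's theorem in the plane, any two linearly independent integer vectors span a parallelogram of area at least $c\ell_-^2$.

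Let $L+1$ be the least positive integer such that $\hat{\mathcal B}_{L+1}$ contains two linearly independent integer vectors. Vectors in this body have length at most $2(L+1)$, so $L\ge c\ell_-$.

The $n$ integer points of $\hat{\mathcal B}_L$ lie on a line through the origin. Hence there is a nonzero integer vector $w_1\in(3/n)\hat{\mathcal B}_{L+1}$. If $n\ge3$, take a generator of that line. If $n=1$, take any nonzero integer point of $\hat{\mathcal B}_{L+1}$.

Choose an integer $w_2\in\hat{\mathcal B}_{L+1}$ independent of $w_1$. The body has extent $O(L)$ along one axis and $O(\sqrt L)$ along all others. So $w_1$ and $w_2$ span an area of at most $CL^{3/2}/n$. It follows that $L^{3/2}/n\ge c\ell_-^2$, and Theorem 3 gives the bound.

*Upper bounds for $k=3$ and $k=1$.* Write $\ell=\ell_+$, and take $H:=H(\mathcal P_k(2\ell))$ and $H':=H(\mathcal P_k(4\ell))$. Consider $j$ consecutive slots, of which $j'$ are busy.

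For $k=3$, let $A(t):=at$. The increment of $U$ over these slots shifts the index $(t,b)$ of a coset by $(j,j')$.

For $k=1$, let $A(t):=-y(0,\lfloor\mu t\rfloor)$, where the floor is taken entrywise. Then $|A(t)-at|\le2N$. The increment of $U$ leaves the first index at $0$, and it shifts the second by an amount within $N$ of $j'-mj$.

In both cases, a point of $H$ stays in $H'$ as long as $j\le\ell^2$ and $|j'-mj|\le\ell$. By Lemma 1, $T_0=\lceil c\ell^2\rceil$ is a holding time. Covering gives $\rho^2/T_0\le C\epsilon$, and $q\le C\ell^k$. Apply Theorem 4.

*Upper bound for $k=2$.* We move to a nearby rational target. Again write $\ell=\ell_+$. Take integer vectors with $(t,b)=(8\ell,0)$ and $(t,b)=(0,8\ell)$. Approximate their $y$-values by points of $H(\mathcal P_2(2\ell))$, and subtract the corresponding integer vectors. This gives integer vectors $w_j=(t_j,z_j)$, for $j=1,2$, with $|y(w_j)|\le2\sqrt\epsilon\,\ell$.

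The $2\times2$ matrix $G$ with columns $(t_j,b_j)$ differs from $8\ell$ times the identity by at most $2\ell$ in each entry. Hence its inverse has operator norm at most $1/(4\ell)$, and $|\det G|\le C\ell^2$. Define $[a'\ \ \theta']:=[z_1\ \ z_2]G^{-1}$. Then
$$
[a\ \ \theta]-[a'\ \ \theta']=[y(w_1)\ \ y(w_2)]\,G^{-1},
$$
whose columns lie in $V$ and have length at most $C\sqrt\epsilon$. For small $\epsilon$, the pair $(\mu',\sigma'):=(a'+m\theta',\,v\theta')$ is therefore a target within $C\sqrt\epsilon$ of $(\mu,\sigma)$.

Its map $y'$ vanishes on $w_1$ and $w_2$. So $H=H':=y'(\mathbb Z^{N+1})$ has at most $|\det G|$ cosets. With $A(t)=a't$, every $T_0$ is a holding time.

Theorem 4 now gives a scheduler with at most $C\ell^2\log^d(1/\epsilon)$ states, $\hat\mu=\mu'$, and $\hat\sigma_i\le\sigma_i'+C\epsilon$. Since $\sum_i\hat\sigma_i\ge v=\sum_i\sigma'_i$, we get $|\hat\sigma-\sigma'|\le C\epsilon$. The left side of (2) is thus at most $C\epsilon$.

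This proves (10). Applying its upper bound with $\epsilon/C$ in place of $\epsilon$ gives (a).

For (b), apply (a) with $\epsilon=e^{-j}$ and $\alpha=j$. The exceptional measures are summable. The Borel-Cantelli lemma, the monotonicity of $M_k$, and an exhaustion by compact sets complete the proof. ∎

### B. Arbitrary Targets

*Proof of Theorem 2.* For the lower bound in (a), apply Theorem 3 with $L=\lfloor1/\epsilon\rfloor$, noting that $n(L,1)\le CL^{3/2}$.

For the upper bounds, use Theorem 4 with $A(t)=at$ and rescale $\epsilon$ by a constant. Put $\ell:=\lceil\epsilon^{-1/2}\rceil$.

- The choice $H=H'=\Lambda/\ell$ and $T_0=1$ gives the exponent $d/2$.
- The sets $H(\mathcal P_3(2\ell))\subseteq H(\mathcal P_3(4\ell))$, with $\rho\le N$ and $T_0=\lceil c\ell^2\rceil$, give the exponent $3/2$.
- For a rational target, $H=H'=y(\mathbb Z^{N+1})$ has finitely many cosets, and every $T_0$ is a holding time.

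This proves (a) and (b).

For (c), suppose that $M_3(\epsilon)=o(\epsilon^{-1/4}\log^d(1/\epsilon))$. Theorem 3 with $\epsilon=L^{-2}$ gives $n(L,L^{-1/2})/L\to\infty$. Fix a client $i$, and put $\phi(t,b,z_i):=a_it+\theta_ib-z_i$. Consider the box
$$
\Omega_L:=\{(t,b,z_i)\in\mathbb R^3:\ |t|\le L,\ |b-mt|\le\sqrt L,\ |\phi|\le L^{-1/2}\},
$$
which has volume $8L$ and diameter $O(L)$. For large $L$, an integer point of $\mathcal B(L,L^{-1/2})$ is determined by $(t,b)$. The number of integer points of $\Omega_L$ therefore grows faster than $L$. In particular, they are not collinear.

Blichfeldt's inequality [15] states that a convex body in $\mathbb R^3$ whose integer points are not coplanar contains at most $6\cdot\text{volume}+3$ of them. So, for large $L$, the integer points of $2\Omega_L$ lie in a plane through the origin. Both $\Omega_L$ and $\Omega_{2L}$ are contained in $2\Omega_L$. Their integer points thus span one and the same plane $\Pi$ for all large powers of two $L$.

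If $\phi$ were not identically zero on $\Pi$, then $\Pi\cap\Omega_L$ would lie within bounded distance of a segment of length $O(L)$. It would contain only $O(L)$ integer points, a contradiction. Hence $\ker\phi=\Pi$ is spanned by integer vectors, and $a_i$ and $\theta_i$ are rational. As $i$ was arbitrary, the target is rational. ∎

The exponent $1/4$ cannot be increased in general. Let $N=2$, let $m$ and $\mu$ be rational, and let $\theta_1$ be a quadratic irrational. By (3), $H(\mathcal P_3(4\ell))$ has only $O(\ell)$ cosets. The multiples $\theta_1b$ with $|b|\le\ell$ are $O(1/\ell)$-dense modulo one, so $\rho^2/T_0=O(\ell^{-4})$. Theorem 4 gives $M_3(\epsilon)=O(\epsilon^{-1/4}\log(1/\epsilon))$.

## VII. Related Works

The model, the capacity region and VWD are due to Guo et al. [1], [2]. Wang and Hou extended the approach to unreliable transmissions [3] and to multiple channels [4]. These works place no limit on the scheduler's memory. Our policy is a finite-state modification of VWD. To our knowledge, the memory needed to approach this region has not been studied before.

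Finite-state randomized machines have a long history in statistics, including the work of Hellman and Cover [5] on testing and of Leighton and Rivest [6] on estimation. The closest memory-variance results that we know concern a single timer. Aldous and Shepp [7] showed that the Erlang law is the least variable phase-type law with a given number of states. Budroni, Vitagliano and Woods [8] studied the discrete-time analogue. Those machines have no input, whereas a scheduler must divide the fluctuations of an external process among several clients.

Brázdil et al. [9] studied the memory needed for mean-variance objectives in Markov decision processes, under notions of variance different from the temporal variance. Gamarnik, Tsitsiklis and Zubeldia [10] established trade-offs among delay, memory and messaging in load balancing. The idea of replacing deficit counters by randomization appears in the fair queuing scheme of Kompella and Varghese [11].

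## VIII. Conclusion

For fixed $N$ and Markov ON-OFF channels with positive transition probabilities, we determined, up to logarithmic factors, the number of states needed to approach almost every interior Pareto-optimal target. The exponent is $\frac{3(N-1)}{2(N+2)}$ for exact means, $\frac{N-1}{N+1}$ for quadratically charged mean errors, and $\frac{N-1}{2N}$ for exact means with a free clock. For exact means without a clock, the rational targets are precisely those that need only polylogarithmically many states.

For the exceptional null set of irrational targets, Theorem 2 gives bounds but not the exact order. We have also not determined how the constants grow with $N$.
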